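\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[plain,noend]{algorithm2e}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof that Hommel's procedure takes linear time after sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hommel's procedure and its robust variant can be carried out exactly in linearithmic time, and even in linear time once the $p$-values are sorted. The known proofs determine Hommel's multiplicity factor as a function of the significance level, and then solve an implicit inequality for each adjusted $p$-value. We give a shorter proof that does neither. It consists of an explicit formula for the adjusted $p$-values and one induction on the number of hypotheses. The proof is self-contained and covers all local tests treated by Meijer, Krebs, Solari and Goeman.
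\end{abstract}

\section{Introduction}

Closed testing \citep{Marcus1976} turns tests of intersection hypotheses into a procedure that controls the familywise error rate (FWER). With the test of \cite{Simes1986} as its local test it yields the procedure of \cite{Hommel1988}, which rejects everything that the procedures of \cite{Holm1979} and \cite{Hochberg1988} reject. Its error control rests on the Simes inequality \citep[see][]{Sarkar2008}. A variant with smaller critical values is valid under arbitrary dependence \citep{Hommel1983, Hommel1986}.

For $m$ hypotheses, the classical calculation of Hommel's adjusted $p$-values takes quadratic time \citep{Wright1992}. \cite{Meijer2017} reduced this to $O(m\log m)$, for both variants. Their journal version \citep{Meijer2019} needs only $O(m)$ operations after sorting. Both work with $h(\alpha)$, the size of the largest intersection hypothesis that survives at level $\alpha$. One shows that rejection is decided by an inequality involving $h(\alpha)$, describes and calculates the jumps of this step function, and finally solves the inequality for $\alpha$.

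Here we prove the linear time result, and with it the linearithmic one, without using $h(\alpha)$. We observe that the maximization over subset sizes behind Wright's quadratic algorithm already has a form that can be evaluated for all hypotheses in one pass. All it needs is a sequence of $m$ minima, and these can be found by adding the $p$-values one at a time.

Section~\ref{sec_closed} fixes notation and states the theorem. Section~\ref{sec_c} gives the formula, Section~\ref{sec_alg} calculates the minima in it, and Section~\ref{sec_adj} completes the proof. We close with a worked example and a comparison with earlier arguments.

\section{Closed testing with Simes-type local tests} \label{sec_closed}

Let $H_1,\ldots,H_m$ be hypotheses, numbered so that their $p$-values satisfy $0\leq p_1\leq\ldots\leq p_m\leq 1$. For nonempty $I\subseteq\{1,\ldots,m\}$, write $H_I=\bigcap_{i\in I}H_i$, let $p_{(j:I)}$ be the $j$th smallest $p$-value with index in $I$, and put
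\[
\sigma(I)=\min_{1\leq j\leq |I|}\frac{p_{(j:I)}}{j}.
\]
As in \cite{Meijer2017}, we fix any constants $0=s_0\leq s_1\leq\ldots\leq s_m$ and let the local test reject $H_I$ at level $\alpha$ when $s_{|I|}\,\sigma(I)\leq\alpha$. The choice $s_k=k$ gives the Simes test, and $s_k=k\sum_{j=1}^k j^{-1}$ gives the robust test. By convention everything is rejected at $\alpha=1$.

Closed testing rejects $H_i$ when the local test rejects every $H_I$ with $i\in I$. The smallest level at which this happens is the adjusted $p$-value
\begin{equation} \label{eq_def}
\tilde p_i=\min\Big\{1,\ \max_{I\ni i}\, s_{|I|}\,\sigma(I)\Big\}.
\end{equation}
The hypotheses rejected at level $\alpha$ are thus exactly those with $\tilde p_i\leq\alpha$.

\begin{theorem}[\citealp{Meijer2017, Meijer2019}]
Given the sorted $p$-values and $s_1,\ldots,s_m$, all of $\tilde p_1,\ldots,\tilde p_m$ can be calculated exactly with $O(m)$ arithmetic operations and comparisons. In particular, $O(m\log m)$ time suffices for unsorted $p$-values whenever the constants $s_k$ can be calculated in that time, as they can for the Simes test and the robust test.
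\end{theorem}

\section{The minima $c_k$} \label{sec_c}

For $k=0,\ldots,m-1$ define
\[
c_k=\min_{k<j\leq m}\frac{p_j}{j-k},
\]
the value of $\sigma$ after the $k$ smallest $p$-values have been left out. Raising $k$ removes one ratio and lowers none of the others, so
\begin{equation} \label{eq_sorted}
c_0\leq c_1\leq\ldots\leq c_{m-1}=p_m.
\end{equation}
For the Simes test, the following lemma is the algorithm of \cite{Wright1992} written as a formula.

\begin{lemma} \label{lem_formula}
For every $i$,
\begin{equation} \label{eq_formula}
\tilde p_i=\min\Big\{1,\ \max_{0\leq k<m}\, s_{m-k}\min(p_i,c_k)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I\ni i$ have size $m-k$. Then $p_{(1:I)}\leq p_i$, and $p_{(j:I)}\leq p_{k+j}$ for all $j$ because $I$ omits only $k$ indices. Hence $\sigma(I)\leq\min(p_i,c_k)$. Equality holds for $I=\{\min(i,k+1)\}\cup\{k+2,\ldots,m\}$, which contains $i$ and has ordered $p$-values $\min(p_i,p_{k+1}),p_{k+2},\ldots,p_m$. Now group the sets in (\ref{eq_def}) by size.
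\end{proof}

\section{A linear time algorithm for the $c_k$} \label{sec_alg}

We let $k$ vary continuously and keep track of the index at which the minimum is attained. The bookkeeping is the familiar stack method for lower envelopes, a relative of the convex hull scans of \cite{Graham1972} and \cite{Andrew1979}.

\begin{lemma} \label{lem_stack}
The numbers $c_0,\ldots,c_{m-1}$ can be calculated in $O(m)$ operations.
\end{lemma}

\begin{proof}
For $n=1,\ldots,m$ in turn, we partition $[0,n)$ into intervals $[b,b')$, each labelled with an index $j$ that attains
\[
f_n(x)=\min_{x<j\leq n}\frac{p_j}{j-x}
\]
for all $x$ in the interval. For $n=1$ take $[0,1)$ with label $1$.

Let $n>1$. Say that $n$ \emph{beats} $j<n$ at $x\in[0,n)$ if
\begin{equation} \label{eq_beats}
(j-x)\,p_n\leq(n-x)\,p_j.
\end{equation}
For $x<j$ this compares the two ratios, and for $x\geq j$ it always holds. So $n$ attains $f_n(x)$ if and only if it beats every $j<n$ at $x$. Since $p_n\geq p_j$, inequality (\ref{eq_beats}) stays true when $x$ increases. Therefore $n$ attains $f_n$ exactly on an interval $[\beta,n)$, with $\beta\leq n-1$. The new partition is the old one cut off at $\beta$, followed by $[\beta,n)$ with label $n$.

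It remains to find $\beta$. Within an old interval, $n$ attains $f_n$ exactly where it beats the label. So we discard the last interval for as long as $n$ beats its label at its left end. If none is left, $\beta=0$. Otherwise let $[b,b')$ be the last one left, with label $j$, so that $b<\beta\leq b'$. Then (\ref{eq_beats}) fails on $[b,\beta)$ and holds at $\beta$. This forces $p_n>p_j$ and $\beta=(jp_n-np_j)/(p_n-p_j)$.

Each $n$ adds one interval and no interval is discarded twice, so the total work is $O(m)$. One pass over the final partition gives $c_k=f_m(k)$ for all $k$.
\end{proof}

Algorithm~\ref{alg_c} records this construction, storing each interval as a pair $(j,b)$ of its label and its left end.

\begin{algorithm}[!ht]
\caption{The minima $c_k$} \label{alg_c}
\vspace*{-12pt}
\begin{tabbing}
\enspace Start with a stack holding $(1,0)$; below, $(j,b)$ is always its top pair\\
\enspace For $n=2,\ldots,m$\\
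\qquad While the stack is nonempty and $(j-b)p_n\leq(n-b)p_j$, pop\\
\qquad If the stack is empty, push $(n,0)$\\
\qquad Otherwise, push $\big(n,\ (jp_n-np_j)/(p_n-p_j)\big)$\\
\enspace For $k=m-1,\ldots,0$\\
\qquad While $b>k$, pop\\
\qquad Set $c_k=p_j/(j-k)$
\end{tabbing}
\end{algorithm}

\section{Adjusted $p$-values} \label{sec_adj}

\begin{proof}[Proof of the theorem]
Let $r_i$ be the first $k$ with $c_k\geq p_i$, which exists by (\ref{eq_sorted}). In (\ref{eq_formula}) the terms with $k<r_i$ equal $s_{m-k}c_k$. The others equal $s_{m-k}p_i$, and the largest of these has $k=r_i$. Hence
\[
\tilde p_i=\min\Big\{1,\ \max\Big(s_{m-r_i}\,p_i,\ \max_{k<r_i}s_{m-k}\,c_k\Big)\Big\},
\]
where an empty maximum is $0$. Since $r_1\leq\ldots\leq r_m$, Algorithm~\ref{alg_p} evaluates this for all $i$ in $O(m)$ operations, keeping the inner maximum in $A$. Lemma~\ref{lem_stack} supplies the $c_k$. For unsorted $p$-values, sort first.
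\end{proof}

\begin{algorithm}[!ht]
\caption{The adjusted $p$-values} \label{alg_p}
\vspace*{-12pt}
\begin{tabbing}
\enspace Set $k=0$ and $A=0$\\
\enspace For $i=1,\ldots,m$\\
\qquad While $c_k<p_i$, set $A=\max(A,\,s_{m-k}c_k)$ and then $k=k+1$\\
\qquad Set $\tilde p_i=\min\{1,\,\max(s_{m-k}p_i,\,A)\}$
\end{tabbing}
\end{algorithm}

\section{Implementation}

The two algorithms make up the whole shortcut. They divide only by the positive numbers $p_n-p_j$ and $j-k$, so tied or zero $p$-values need no separate treatment.

As an illustration, take the Simes test and the $p$-values
\[
0,\quad 0.01,\quad 0.08,\quad 0.1,\quad 0.5,\quad 0.7,\quad 0.9
\]
from Figure~1 of \cite{Meijer2017}. The first loop of Algorithm~\ref{alg_c} discards the labels $3$, $5$ and $6$, and ends with the stack $(1,0)$, $(2,1)$, $(4,16/9)$, $(7,29/8)$. The remaining steps give
\[
\begin{array}{c|ccccccc}
i & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
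c_{i-1} & 0 & 0.01 & 0.05 & 0.1 & 0.3 & 0.45 & 0.9\\
r_i & 0 & 1 & 3 & 3 & 6 & 6 & 6\\
\tilde p_i & 0 & 0.06 & 0.32 & 0.4 & 0.9 & 0.9 & 0.9
\end{array}
\]

\section{Discussion}

The simplification comes mainly from never fixing a level $\alpha$. \cite{Meijer2017} first prove Hommel's rule, that $H_i$ is rejected if and only if $s_{h(\alpha)}p_i\leq\alpha$ (their Lemma~1). They then analyse the jumps of $h$. Because $\alpha$ occurs on both sides of the rule, they need a further case analysis to solve it (their Lemma~3). Formula (\ref{eq_formula}) replaces all three steps. Their recursive matrix search, with its separate monotonicity lemma, is replaced by the induction in Lemma~\ref{lem_stack}, which also saves the logarithmic factor. \cite{Meijer2019} save that factor by constructing the lower convex hull of the points $(j,p_j)$ and then traversing it to find the jumps of $h$.\footnote{This account of the hull step is from memory. Lemma numbers refer to the 2017 preprint.} The same hull underlies our partition. However, the partition names the minimizer for every $k$ directly, so no fact about hulls or their tangents has to be proved.

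Neither the time bound nor the individual tools are new. The worst case sets in Lemma~\ref{lem_formula} go back to \cite{Hommel1988} and \cite{Wright1992}, and \cite{Dobriban2020} uses them for general symmetric monotone local tests. The monotonicity of (\ref{eq_beats}) is the observation behind Lemma~2 of \cite{Meijer2017}, and Algorithm~\ref{alg_p} is a merge of two sorted lists, like their Algorithm~2. What we add is the direct route from these tools to the theorem.

The results on $h(\alpha)$ follow as by-products. Let $\alpha<1$. The largest value of $\sigma$ on sets of size $m-k$ is $c_k$, so $h(\alpha)=m-k$ for the first $k$ with $s_{m-k}c_k>\alpha$, and $h(\alpha)=0$ if there is none. The jumps of $h$ are therefore the running maxima of $s_mc_0,\ldots,s_1c_{m-1}$, truncated at $1$, and are found in linear time as well. By (\ref{eq_formula}), $\tilde p_i>\alpha$ if and only if some $k$ has both $s_{m-k}c_k>\alpha$ and $s_{m-k}p_i>\alpha$. It is enough to try the first $k$ that meets the former condition, and this is Hommel's rule.

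\end{document}
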